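\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\He}{H}
\DeclareMathOperator{\Sk}{S}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{On the phases of real rank-reducing perturbations\\ of complex symmetric sectorial matrices}
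\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real angular stability radius of a matrix $M$ measures how large the largest phase of a real strictly accretive $\Delta$ must be for $I+M\Delta$ to be singular. In this paper, we ask which complete lists of phases $\Delta$ can have if $I+M\Delta$ is to lose rank at least $k$. We answer this for every $k$ and every complex symmetric sectorial $M$. When the phases of $M$ lie in $(-\pi/2,\pi)$, the answer is given by Horn's inequalities for Hermitian matrices with $C\preceq A+B$, written in the logarithms of the tangents of the half-phases. The $2k$ largest phases of $M$, which must be positive, are assigned alternately to $A$ and $B$, and the $k$ largest phases of $\Delta$ are assigned to $C$. The known formula for the radius is the single inequality for $k=1$. In the same setting, we obtain a formula for the radius of every order $k$, and we show that whenever the rank loss is possible, one perturbation is optimal for all symmetric gauge functions of the phases.
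\end{abstract}

\tableofcontents

\section{Introduction}

Stability radius problems ask how small a perturbation $\Delta$ from a given class can be if it makes $I+M\Delta$ singular. A finer version prescribes the loss of rank: given $M\in\C^{n\times n}$ and $k\ge1$, solve
\begin{equation}\label{eq:gain}
\inf\{\sigma_1(\Delta)\;:\;\dim\ker(I+M\Delta)\ge k\}.
\end{equation}
Over complex $\Delta$, the value is $1/\sigma_k(M)$. Over real $\Delta$, the case $k=1$ was solved in \cite{QBRDYD}, and the general case leads to the real perturbation values of \cite{BRQ}.

For sectorial matrices, phases play a role parallel to that of singular values, and rank robustness against complex perturbations of bounded phase is treated in \cite[Sec.~8]{WCKQ}. Real perturbations were taken up by Khong, Mao, Qiu, and Ringh \cite{KMQR}, whose work is the closest to ours. For a complex symmetric sectorial $M$ with phases $\pi>\mu_1\ge\cdots\ge\mu_n>-\pi/2$, they show that a real strictly accretive $\Delta$ can make $I+M\Delta$ singular exactly when $\mu_1+\mu_2>\pi$. The least possible value of the largest phase of $\Delta$ is then
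\begin{equation}\label{eq:known}
\arccos\!\left(-\frac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}\right).
\end{equation}
Their proof compresses $\Delta$ to a real plane, and a rotation in one plane is optimal.

In this paper, we ask what happens when the rank must drop by $k$, and when all phases of $\Delta$ are prescribed. A natural guess is that the $2k$ largest phases of $M$ should be split into $k$ pairs, each handled by a $2\times2$ block. This gives the right value for the analogue of \eqref{eq:gain}, provided that the pairs are nested (Corollary~\ref{cor:radius}). However, it misses some of the possible phase vectors already for $k=2$ (Remark~\ref{rem:two}). The full set is described by Horn's inequalities (Theorem~\ref{thm:main}). We also treat the complex symmetric sectorial matrices whose numerical range meets the negative real axis, which are not considered in \cite{KMQR} (Theorem~\ref{thm:cross}).

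\begin{remark}
We use three results on Horn's problem, collected in Theorem~\ref{thm:horn}. The splitting of a spectrum into its odd- and even-numbered parts comes from Fomin, Fulton, Li, and Poon \cite{FFLP}. Chenciner and Jim\'enez-P\'erez \cite{CJ} applied it to the angular momenta of relative equilibria, and our use of it follows theirs. The new ingredients are the passage from the phase problem to a singular value problem, and a deformation argument which produces perturbations with exactly the prescribed phases.
\end{remark}

Section~\ref{sec:background} collects the background and formulates the problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes, and Theorem~\ref{thm:cross} is proved in Appendix~\ref{app:cross}.

\section{Background, problem formulation, and initial analysis}\label{sec:background}

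\paragraph{Notation}
We write $\He(A)=\frac12(A+A^*)$ and $\Sk(A)=\frac12(A-A^*)$, and call $A$ strictly accretive if $\He(A)\succ0$. Real parts, imaginary parts, and conjugates of matrices are taken entrywise. Singular values $\sigma_j(A)$ and eigenvalues of Hermitian matrices are listed in nonincreasing order. Scalar functions and inequalities are applied to vectors entrywise. Majorization and weak majorization are denoted by $\prec_m$ and $\prec_w$.

\subsection{Phases of a sectorial matrix}

A matrix $A\in\C^{n\times n}$ is sectorial if $x^*Ax\neq0$ for all $x\ne0$. It can then be written as
\begin{equation}\label{eq:sect}
A=R^*\diag(e^{\ii\phi_1(A)},\ldots,e^{\ii\phi_n(A)})R
\end{equation}
with $R$ invertible, $\phi_1(A)\ge\cdots\ge\phi_n(A)$, and $\phi_1(A)-\phi_n(A)<\pi$. These phases are unique up to a common multiple of $2\pi$ and invariant under congruence, and $\angle x^*Ax\in[\phi_n(A),\phi_1(A)]$ for $x\ne0$. If $X\in\C^{n\times d}$ has full column rank, then $X^*AX$ is sectorial and
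\begin{equation}\label{eq:interlace}
\phi_j(A)\ge\phi_j(X^*AX)\ge\phi_{j+n-d}(A),\qquad j=1,\ldots,d;
\end{equation}
see \cite[Secs.~2--4]{WCKQ}. If $A$ is also complex symmetric, i.e., $A^T=A$, then $R$ can be taken real \cite[Thm.~1]{YCQ}. Indeed, after multiplying $A$ by a unimodular scalar we have $\Rea A\succ0$, and then one real congruence diagonalizes both $\Rea A$ and $\Ima A$.

If $\Delta$ is real and strictly accretive, we take its phases in $(-\pi/2,\pi/2)$. Their tangents are the eigenvalues of $-\ii\He(\Delta)^{-1/2}\Sk(\Delta)\He(\Delta)^{-1/2}$, so they are symmetric about zero. With $m:=\lfloor n/2\rfloor$, they are therefore determined by
\[
\phi^+(\Delta):=(\phi_1(\Delta),\ldots,\phi_m(\Delta))\in\mathcal P_m:=\{\theta\in\R^m:\ \pi/2>\theta_1\ge\cdots\ge\theta_m\ge0\}.
\]
For $n=2$, if $\pm s$ are the off-diagonal entries of $\Sk(\Delta)$, then
\begin{equation}\label{eq:2by2}
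\tan\phi_1(\Delta)=|s|/\sqrt{\det\He(\Delta)}.
\end{equation}

\subsection{Horn's inequalities}

To a set $\cI=\{i_1<\cdots<i_r\}\subseteq\{1,\ldots,k\}$, associate the partition $\lambda(\cI)=(i_r-r,\ldots,i_1-1)$. For $1\le r\le k$, let $\cT_r^k$ be the set of triples $(\cI,\cJ,\cL)$ of $r$-element subsets for which the Littlewood--Richardson coefficient $c^{\lambda(\cL)}_{\lambda(\cI)\lambda(\cJ)}$ is positive. Let $\cT^k$ be the union of these sets over $r$.

\begin{theorem}\label{thm:horn}
Let $\alpha,\beta,\gamma\in\R^k$ be nonincreasing.
\begin{enumerate}[label=(\alph*)]
\item \textup{(\cite{Friedland,Fulton})} There are Hermitian $A,B,C$ with eigenvalues $\alpha,\beta,\gamma$ and $C\preceq A+B$ if and only if
\[
\sum_{l\in\cL}\gamma_l\le\sum_{i\in\cI}\alpha_i+\sum_{j\in\cJ}\beta_j\quad\text{for all }(\cI,\cJ,\cL)\in\cT^k.
\]
\item \textup{(\cite[Thm.~4.2]{AMW})} There are Hermitian $A,B$ such that $A,B,A+B$ have eigenvalues $\alpha,\beta,\gamma$ if and only if there are real $k\times k$ matrices $G_1,G_2$ such that $G_1,G_2,G_1G_2$ have singular values $e^{\alpha/2},e^{\beta/2},e^{\gamma/2}$.
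\item \textup{(\cite[Lem.~1.18]{FFLP})} If $(\cI,\cJ,\cL)\in\cT^k_r$, then $(\mathcal F,\mathcal F,\mathcal G)\in\cT^{2k}_{2r}$, where
\[
\mathcal F=\{2i-1:i\in\cI\}\cup\{2j:j\in\cJ\},\qquad \mathcal G=\{2l-1,2l:l\in\cL\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Problem formulation and initial analysis}

Throughout, $n\ge2$ and $1\le k\le n$. We want to determine the set
\[
\Phi_k(M):=\{\phi^+(\Delta)\;:\;\Delta\in\R^{n\times n},\ \He(\Delta)\succ0,\ \dim\ker(I+M\Delta)\ge k\}.
\]
The real angular stability radius of order $k$ is
\[
\theta^{(k)}_\R(M):=\inf\{\theta_1:\theta\in\Phi_k(M)\},
\]
with $\inf\emptyset=+\infty$. The radius of \cite{KMQR} is $\theta_\R^{(1)}(M)$.

For a real invertible $R$, the matrices $I+R^TMR\Delta$ and $I+M(R\Delta R^T)$ are similar, so $\Phi_k(R^TMR)=\Phi_k(M)$; cf.~\cite[Cor.~3.5]{KMQR}. A complex symmetric sectorial $M$ may thus be assumed diagonal and unitary. Moreover, $\Phi_k(\overline M)=\Phi_k(M)$. If the numerical range of $M$ avoids the negative real axis, then after conjugating if necessary, its phases satisfy
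\begin{equation}\label{eq:range}
\pi>\mu_1\ge\cdots\ge\mu_n>-\pi/2,\qquad\mu_1-\mu_n<\pi.
\end{equation}

Finally, for $a,b\in(0,\pi)$ define $\Theta(a,b)\in(0,\pi)$ by
\begin{equation}\label{eq:Theta}
\tan\frac a2\,\tan\frac b2\,\tan^2\frac{\Theta(a,b)}2=1.
\end{equation}
The half-angle formula gives $\cos\Theta(a,b)=-\cos\frac{a+b}2/\cos\frac{a-b}2$. Hence \eqref{eq:known} equals $\Theta(\mu_1,\mu_2)$, and $\Theta(a,b)<\pi/2$ exactly when $a+b>\pi$. It is the form \eqref{eq:Theta} that extends to higher $k$.

\section{Main results}\label{sec:main}

\begin{theorem}[Phases of real rank-reducing perturbations]\label{thm:main}
Let $M\in\C^{n\times n}$ be complex symmetric and sectorial with phases as in \eqref{eq:range}, and let $\theta\in\mathcal P_m$. Then $\theta\in\Phi_k(M)$ if and only if $2k\le n$, $\mu_{2k}>0$, and
\begin{equation}\label{eq:main}
\prod_{i\in\cI}\tan\frac{\mu_{2i-1}}2\ \prod_{j\in\cJ}\tan\frac{\mu_{2j}}2\ \prod_{l\in\cL}\tan^2\frac{\theta_{k+1-l}}2\ \ge\ 1
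\qquad\text{for all }(\cI,\cJ,\cL)\in\cT^k.
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The inequality with $\cI=\cJ=\cL=\{1,\ldots,k\}$ forces $\theta_k>0$. We can therefore define the nonincreasing vectors $\alpha,\beta,\gamma\in\R^k$ by
\begin{equation}\label{eq:abc}
\alpha_j=\log\tan\frac{\mu_{2j-1}}2,\qquad\beta_j=\log\tan\frac{\mu_{2j}}2,\qquad\gamma_j=2\log\cot\frac{\theta_{k+1-j}}2>0.
\end{equation}
By Theorem~\ref{thm:horn}(a), condition \eqref{eq:main} says that these are the eigenvalues of some Hermitian $A,B,C$ with $C\preceq A+B$.

\begin{corollary}[Real angular stability radius of order $k$]\label{cor:radius}
Let $M$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item $\Phi_k(M)\ne\emptyset$ if and only if $2k\le n$ and $\mu_j+\mu_{2k+1-j}>\pi$ for $j=1,\ldots,k$.
\item In that case, let $\theta^\star\in\mathcal P_m$ consist of the numbers $\Theta(\mu_j,\mu_{2k+1-j})$, $j=1,\ldots,k$, sorted and padded with zeros. Then $\theta^\star\in\Phi_k(M)$, and $\theta^\star\prec_w\theta$ for all $\theta\in\Phi_k(M)$. Hence $\theta^\star$ minimizes every symmetric gauge function over $\Phi_k(M)$, and
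\[
\theta_\R^{(k)}(M)=\max_{1\le j\le k}\arccos\!\left(-\frac{\cos((\mu_j+\mu_{2k+1-j})/2)}{\cos((\mu_j-\mu_{2k+1-j})/2)}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\theta\in\Phi_k(M)$, take $A,B,C$ as above, and put $x_i=-\alpha_i-\beta_{k+1-i}$. Each pair $\{j,2k+1-j\}$ contains exactly one odd index, so the entries of $x$ are the numbers $2\log\tan(\Theta(\mu_j,\mu_{2k+1-j})/2)$. By Lidskii's theorem \cite[Sec.~III.4]{Bhatia}, $x\prec_m\lambda(-A-B)$, where $\lambda(\cdot)$ is the vector of eigenvalues. Since $-A-B\preceq-C$, we get $x\prec_w-\gamma$. In particular $x<0$, which is the condition in (i). The function $t\mapsto2\arctan e^{t/2}$ is increasing and convex for $t<0$. It therefore preserves weak majorization there, which gives $\theta^\star\prec_w\theta$.

Conversely, the condition in (i) implies $\mu_{2k}>0$ and $x<0$. The matrices $A=\diag(\alpha_1,\ldots,\alpha_k)$, $B=\diag(\beta_k,\ldots,\beta_1)$, and $C=A+B$ then show that $\theta^\star\in\Phi_k(M)$.
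\end{proof}

\begin{remark}[Blocks of size two do not suffice]\label{rem:two}
Let $k=2$, $\tau_j=\tan(\mu_j/2)$, and $s_j=\tan^2(\theta_j/2)$. Then \eqref{eq:main} reads
\[
\tau_1\tau_2s_2\ge1,\qquad\tau_1\tau_4s_1\ge1,\qquad\tau_2\tau_3s_1\ge1,\qquad\tau_1\tau_2\tau_3\tau_4s_1s_2\ge1.
\]
Take $M\in\C^{4\times4}$ diagonal with $\tau=(16,8,4,2)$. If $\Delta$ consists of two $2\times2$ blocks on some pairing of the coordinates, then each block must lose rank one. Hence $(s_1,s_2)$ must dominate one of $(\frac18,\frac1{128})$, $(\frac1{16},\frac1{64})$, and $(\frac1{32},\frac1{32})$. The point $(\frac1{24},\frac3{128})$ dominates none of them, but it satisfies all four inequalities.
\end{remark}

For $n=2$ and $k=1$, it is shown in \cite[App.~A]{KMQR} that orthogonal perturbations already give the radius. This extends to all $n$ and $k$, and to all phases at once.

\begin{corollary}[Orthogonal perturbations]\label{cor:orth}
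Let $M=\diag(e^{\ii\mu_1},\ldots,e^{\ii\mu_n})$ satisfy \eqref{eq:range}, and let $\theta\in\Phi_k(M)$. Then there is a real orthogonal strictly accretive $Q$ with $\phi^+(Q)\le\theta$ and $\dim\ker(I+MQ)\ge k$.
\end{corollary}

\begin{proof}
See Section~\ref{subsec:final}.
\end{proof}

In the remaining case, the numerical range of $M$ meets the negative real axis, and we can take the phases in $(0,2\pi)$ with $\mu_1\ge\pi\ge\mu_n$. Let $p$, $n_0$, and $q$ be the numbers of phases below, equal to, and above $\pi$. Conjugation interchanges $p$ and $q$, so we may assume $q\le p$.

\begin{theorem}[Numerical range meeting the negative real axis]\label{thm:cross}
Let $M$ be complex symmetric and sectorial with phases as just described and $q\le p$. Let $\theta\in\mathcal P_m$ and $k':=k-q-n_0$. Then $\theta\in\Phi_k(M)$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $2k\le n+n_0$;
\item $\theta_j=0$ whenever $n-k<j\le m$; and
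\item either $k'\le0$, or \eqref{eq:main} holds with $k'$ in place of $k$ and $\mu_{q+n_0+j}$ in place of each $\mu_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For necessity, we compress to the real span of $k$ kernel vectors, as is done for $k=1$ in \cite{KMQR}. A Cayley transform then turns the rank condition into a statement about the singular values of a product. For sufficiency, we build $\Delta$ from a pair of symmetric matrices. Theorem~\ref{thm:horn}(b) provides such a pair when $C=A+B$. To reach $C\preceq A+B$, we show that the positive eigenvalues of the pair can be increased at will while the phases of $\Delta$ stay fixed.

\subsection{Auxiliary results}

\begin{lemma}[Phases and the Cayley transform]\label{lem:cayley}
Let $\Delta\in\R^{n\times n}$ be strictly accretive, let $K=\Sk\big((\Delta-I)(\Delta+I)^{-1}\big)$, and let $\kappa_1\ge\cdots\ge\kappa_n$ be the eigenvalues of $-\ii K$. Then $\kappa_j\le\tan(\phi_j(\Delta)/2)$ for $j\le n/2$.
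\end{lemma}

\begin{proof}
By \eqref{eq:sect}, there is a subspace of dimension $n-j+1$ on which $\zeta:=x^*\Delta x$ satisfies $\angle\zeta\le\phi_j(\Delta)$ for $x\neq0$. For such an $x$, put $y=(\Delta+I)x$. Then
\[
y^*(-\ii K)y=\Ima\big(y^*(\Delta-I)x\big)=2\Ima\zeta=2(|\zeta|+\Rea\zeta)\tan(\angle\zeta/2),
\]
while $\|y\|^2=\|x\|^2+\|\Delta x\|^2+2\Rea\zeta\ge2(|\zeta|+\Rea\zeta)$. Since $\phi_j(\Delta)\ge0$, we obtain $y^*(-\ii K)y\le\tan(\phi_j(\Delta)/2)\|y\|^2$. The Courant--Fischer theorem finishes the proof.
\end{proof}

Let $\iota(\cdot)$ denote the number of positive eigenvalues of a self-adjoint operator.

\begin{lemma}[An inertia inequality]\label{lem:inertia}
Let $P_1,P_2\in\R^{k\times k}$ be symmetric and invertible, with $P_2\succ P_1$ and $P_1^{-1}\succ P_2^{-1}$. Suppose that at least one of them has a positive eigenvalue, and that the operators $\cA_s(Z):=Z+P_sZP_s$, $s=1,2$, are invertible on $\R^{k\times k}$. Then there is a symmetric $Z$ with
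\[
\langle Z,(\cA_1^{-1}-\cA_2^{-1})Z\rangle>0,\qquad\text{where }\langle Z,Z'\rangle=\tr(Z^TZ').
\]
\end{lemma}

\begin{proof}
The operators $\cA_s$ are self-adjoint, and they preserve both the symmetric and the skew-symmetric matrices. On each of these two spaces, the two Schur complements of $\left[\begin{smallmatrix}\cA_1^{-1}&I\\ I&\cA_2\end{smallmatrix}\right]$ give
\begin{equation}\label{eq:haynsworth}
\iota(\cA_1^{-1}-\cA_2^{-1})=\iota(\cA_1)-\iota(\cA_2)+\iota(\cA_2-\cA_1).
\end{equation}
We compare the right-hand side on the two spaces.

If $P_s$ has eigenvalues $p_i$, then $\cA_s$ has eigenvalues $1+p_ip_j$, with $i\le j$ on the symmetric matrices and $i<j$ on the skew-symmetric ones. Thus $\iota(\cA_s)$ is larger by exactly $k$ on the former, and $\iota(\cA_1)-\iota(\cA_2)$ is the same on both.

Since $P_2-P_1\succ0$, we can write $P_1=W^TDW$ and $P_2=W^T(D+I)W$, with $W$ invertible and $D=\diag(d_1,\ldots,d_k)$. From $P_1^{-1}\succ P_2^{-1}$ we get $d_i(d_i+1)>0$ for all $i$. The existence of a positive eigenvalue therefore gives $d_i>0$ for some $i$. With $\tilde Z=WZW^T$,
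\[
\langle Z,(\cA_2-\cA_1)Z\rangle=\sum_{i,j}(1+d_i+d_j)\tilde z_{ij}^2 .
\]
So $\iota(\cA_2-\cA_1)$ is larger on the symmetric matrices by $\#\{i:1+2d_i>0\}\ge1$. The quantity \eqref{eq:haynsworth} is nonnegative on the skew-symmetric matrices, and hence at least one on the symmetric matrices.
\end{proof}

\subsection{A bound based on restriction onto a real subspace of dimension $2k$}

In this subsection, $M=\diag(e^{\ii\mu_1},\ldots,e^{\ii\mu_n})$ satisfies \eqref{eq:range}, and $N:=-M^{-1}$. Then $\ker(I+M\Delta)=\ker(\Delta-N)$, and $N$ has the phases $\pi-\mu_j\in(0,3\pi/2)$.

\begin{lemma}[Reduction to size $2k$]\label{lem:reduce}
Let $\theta\in\Phi_k(M)$. Then $2k\le n$, and there are a strictly accretive $\Delta'\in\R^{2k\times2k}$ and numbers $\mu'_1\ge\cdots\ge\mu'_{2k}$ such that
\[
0<\mu_j'\le\mu_j\quad(j\le2k),\qquad\phi_j(\Delta')\le\theta_j\quad(j\le k),\qquad\dim\ker(\Delta'-N')\ge k,
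\]
where $N'=\diag(e^{\ii(\pi-\mu'_1)},\ldots,e^{\ii(\pi-\mu'_{2k})})$.
\end{lemma}

\begin{proof}
Let $\Delta$ realize $\theta$, and let $\cV\subseteq\ker(\Delta-N)$ have dimension $k$. For $0\ne z\in\cV$, the number $z^*Nz=z^*\Delta z$ has positive real part and an angle in $(0,3\pi/2)$. Its angle therefore lies in $(0,\pi/2)$, so
\begin{equation}\label{eq:Ypos}
z^*(\Ima N)z>0.
\end{equation}
If $z\in\cV\cap\overline\cV$, then $Nz=\Delta z=\overline Nz$, and \eqref{eq:Ypos} forces $z=0$. Hence $2k\le n$, and $\cV\oplus\overline\cV$ is spanned by the columns of some $X\in\R^{n\times2k}$.

Put $\Delta'=X^T\Delta X$ and $N'=X^TNX$, so that $\dim\ker(\Delta'-N')\ge k$. Since $N'$ is complex symmetric and sectorial, $X$ can be chosen so that $N'$ has the stated diagonal form. By \eqref{eq:interlace}, $\mu_n\le\mu'_j\le\mu_j$ and $\phi_j(\Delta')\le\theta_j$.

It remains to prove that $\mu_j'>0$. Let $\cV_1=\ker(\Delta'-N')$ and $\cV_2=\ker(\Delta'^T-N')$. Both have dimension at least $k$, because $N'$ is symmetric. The argument for \eqref{eq:Ypos} shows that $\Ima N'$ is positive definite on each of them. For $z_1\in\cV_1$ and $z_2\in\cV_2$,
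\[
z_2^*N'z_1=z_2^*\Delta'z_1=(\Delta'^Tz_2)^*z_1=z_2^*\overline{N'}z_1,
\]
so $z_2^*(\Ima N')z_1=0$. It follows that $\cV_1\cap\cV_2=\{0\}$, that $\cV_1\oplus\cV_2=\C^{2k}$, and that $\Ima N'\succ0$. Thus $\sin\mu_j'>0$, and since $\mu'_j\in(-\pi/2,\pi)$, we get $\mu_j'>0$.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec}
If $\theta\in\Phi_k(M)$, then $2k\le n$, $\mu_{2k}>0$, and \eqref{eq:main} holds.
\end{proposition}

\begin{proof}
Take $\Delta'$ and $N'$ from Lemma~\ref{lem:reduce}, which also gives the first two claims. Put
\[
T=\diag\big(\tan(\mu_1'/2),\ldots,\tan(\mu_{2k}'/2)\big)\succ0,
\]
so that $(N'-I)(N'+I)^{-1}=\ii T^{-1}$. Let $K$ and $\kappa_j$ be as in Lemma~\ref{lem:cayley} for $\Delta'$. If $\Delta'z=N'z$, then $y=(\Delta'+I)z=(N'+I)z$ satisfies
\[
(\Delta'-I)(\Delta'+I)^{-1}y=\ii T^{-1}y.
\]
Hence $y^*(-\ii K)y=y^*T^{-1}y$ on a subspace of dimension $k$. With $L:=T^{1/2}KT^{1/2}$, this shows that $-\ii L$ has $k$ eigenvalues that are at least $1$. As $L$ is real and skew-symmetric, its other $k$ eigenvalues are their negatives. Therefore $L$ is invertible and $\sigma_1(L^{-1})\le1$.

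Now $K^{-1}=T^{1/2}(L^{-1}T^{1/2})$, and the $j$th singular value of each of these two factors is at most $\sqrt{\tan(\mu_j/2)}$. Moreover, by Lemma~\ref{lem:cayley},
\[
\sigma_{2l-1}(K^{-1})=\sigma_{2l}(K^{-1})=1/\kappa_{k+1-l}\ge\cot(\theta_{k+1-l}/2).
\]
By parts (a) and (b) of Theorem~\ref{thm:horn}, the logarithms of the singular values of the two factors and of their product satisfy the inequalities indexed by $\cT^{2k}$. For $(\cI,\cJ,\cL)\in\cT^k$, the triple $(\mathcal F,\mathcal F,\mathcal G)$ of part (c) thus gives
\[
\prod_{l\in\cL}\cot^2\frac{\theta_{k+1-l}}2\le\prod_{g\in\mathcal G}\sigma_g(K^{-1})\le\prod_{f\in\mathcal F}\tan\frac{\mu_f}2,
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{A construction based on pairs of symmetric matrices}

For the rest of this section, let
\[
J:=\begin{bmatrix}0&-I_k\\ I_k&0\end{bmatrix},\qquad\mathcal H_k:=\{H\in\R^{2k\times2k}:H=H^T,\ HJH=-J\}.
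\]
A real matrix $S$ is symplectic if $S^TJS=J$. These matrices form a closed, connected Lie group which is stable under transposition, so $H\mapsto S^THS$ preserves $\mathcal H_k$.

If $H\in\mathcal H_k$ and $Hx=hx$ with $x\neq0$, then $h\ne0$ and $HJx=-h^{-1}Jx$. Thus $H$ has exactly $k$ positive eigenvalues, and we write $\ell(H)\in\R^k$ for the nonincreasing vector of their logarithms. If the columns of $X\in\R^{2k\times k}$ are corresponding orthonormal eigenvectors, then $[X\ \ JX]$ is orthogonal and symplectic, and
\begin{equation}\label{eq:normal}
H=X\diag(e^{\ell(H)})X^T-JX\diag(e^{-\ell(H)})(JX)^T,\qquad XX^TJ+JXX^T=J.
\end{equation}
We call $(H_1,H_2)$ a \emph{positive pair} if $H_1,H_2\in\mathcal H_k$ and $H_1+H_2\succ0$.

\begin{lemma}[From pairs to perturbations]\label{lem:build}
Let $(H_1,H_2)$ be a positive pair, and put
\[
T=\diag(e^{\ell(H_1)})\oplus\diag(e^{\ell(H_2)}),\qquad M_0=(I+\ii T)(I-\ii T)^{-1}.
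\]
Then there is a real $\Delta_0$, congruent to $H_1+H_2+2J$, with $\dim\ker(I+M_0\Delta_0)\ge k$. If the positive spectral subspaces of $H_1$ and $H_2$ are orthogonal to each other, then $\Delta_0$ can be taken orthogonal.
\end{lemma}

\begin{proof}
Let $X_1,X_2$ be as in \eqref{eq:normal} for $H_1,H_2$. Put $X=[X_1\ \ X_2]$, $Y=JX$, and
\[
R_\pm=T^{1/2}X^T\pm T^{-1/2}Y^T.
\]
By \eqref{eq:normal},
\[
R_+^TR_-=XTX^T-YT^{-1}Y^T+YX^T-XY^T=H_1+H_2+2J.
\]
This matrix is strictly accretive, so $R_+$ is invertible. Set $\Delta_0=R_-R_+^{-1}$, so that $R_+^T\Delta_0R_+=H_1+H_2+2J$.

The solutions of $J\xi=\ii\xi$ form a space of dimension $k$. For these, $Y^T\xi=-\ii X^T\xi$, and hence $R_\pm\xi=T^{-1/2}(T\mp\ii I)X^T\xi$. Since $M_0=-(T-\ii I)(T+\ii I)^{-1}$,
\[
(I+M_0\Delta_0)R_+\xi=R_+\xi+M_0R_-\xi=0.
\]
Under the last hypothesis, $XX^T=I$. Then $R_+^TR_+-R_-^TR_-=2(XY^T+YX^T)=2(J^T+J)=0$, so $\Delta_0$ is orthogonal.
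\end{proof}

\subsection{Increasing the positive eigenvalues of a pair}

For a positive pair $(H_1,H_2)$ and symplectic $S$, define
\[
\Psi(S):=\big(\ell(S^TH_1S),\ \ell(S^TH_2S)\big)\in\R^{2k}.
\]
Passing to the pair $(S^TH_1S,S^TH_2S)$ changes neither the range of $\Psi$ nor the phases of $H_1+H_2+2J$. We call $v\in\R^{2k}$ \emph{admissible} if all its entries are positive and $c^Tv\ne0$ for every nonzero $c\in\{0,1,-1\}^{2k}$.

\begin{lemma}[Local step]\label{lem:local}
Let $(H_1,H_2)$ be a positive pair in which each matrix has $2k$ distinct eigenvalues, and let $v$ be admissible. Then $\Psi(I)+tv$ lies in the range of $\Psi$ for all sufficiently small $t>0$.
\end{lemma}

\begin{proof}
We use induction on $k$. The map $\Psi$ is smooth near $I$, and we first describe the cokernel of its differential. We then show that, unless the differential is onto or the pair splits, one direction is missing, and that this direction is gained at second order.

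\emph{Step 1: the cokernel.}
Write $\Psi(I)=(\alpha,\beta)$. Let $x_i$ and $y_j$ be unit eigenvectors of $H_1$ and $H_2$ for the eigenvalues $e^{\alpha_i}$ and $e^{\beta_j}$. Let $\mathcal E$ be the space of real symmetric matrices that anticommute with $J$. For $E\in\mathcal E$, the matrix $e^{tE}$ is symplectic, and
\[
\Lambda(E):=\frac{d}{dt}\Big|_{t=0}\Psi(e^{tE})=2\big((x_i^TEx_i)_i,\ (y_j^TEy_j)_j\big).
\]
For $c=(a,b)\in\R^{2k}$, define $F_1(a),F_2(b)\in\mathcal E$ by
\[
F_1(a)=\sum_ia_i\big(x_ix_i^T-Jx_i(Jx_i)^T\big),\qquad F_2(b)=\sum_jb_j\big(y_jy_j^T-Jy_j(Jy_j)^T\big).
\]
Then $c^T\Lambda(E)=\tr\big(E(F_1(a)+F_2(b))\big)$. The orthogonal complement $\cN$ of the range of $\Lambda$ therefore consists of those $c$ for which $F_1(a)=-F_2(b)$. For $0\ne c\in\cN$, this common matrix $F$ is nonzero, commutes with $H_1$ and $H_2$, and anticommutes with $J$.

\emph{Step 2: two simple cases.}
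If $\cN=\{0\}$, then $\Psi$ is a submersion at $I$ and we are done. Suppose next that some nonzero $c\in\cN$ has a zero entry, which is impossible for $k=1$. Then $F$ is singular. Its kernel and its range are nonzero, orthogonal to each other, and invariant under $J$, $H_1$, and $H_2$. In suitable orthonormal bases, the pair is thus a direct sum of two smaller positive pairs. Each entry of $\Psi(I)$ belongs to one summand. Split $v$ accordingly, apply the induction hypothesis to both summands, and take the direct sum of the resulting symplectic matrices. For small $t$ the order of the eigenvalues is unchanged, so the claim follows.

\emph{Step 3: normal form in the remaining case.}
Now $\cN\neq\{0\}$, and no nonzero element of $\cN$ has a zero entry. Hence $\dim\cN=1$. Applying the sign function to both sides of $F_1(a)=-F_2(b)$ shows that $\cN$ is spanned by some $c=(a,b)\in\{1,-1\}^{2k}$. Since $v$ is admissible, we can choose the sign of $c$ so that $c^Tv>0$. In particular, $c$ has an entry equal to $1$.

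We now have $F^2=I$. If the columns of $W$ form an orthonormal basis of $\ker(F-I)$, then $[W\ \ JW]$ is orthogonal and symplectic. In this basis,
\[
F=I\oplus(-I),\qquad H_1=P_1^{-1}\oplus(-P_1),\qquad -H_2=P_2^{-1}\oplus(-P_2),
\]
with $P_1,P_2$ symmetric and invertible. Positivity of the pair means that $P_2\succ P_1$ and $P_1^{-1}\succ P_2^{-1}$. From $Fx_i=a_ix_i$ and $Fy_j=-b_jy_j$ we read off that
\begin{equation}\label{eq:blocks}
P_1^{-1}\text{ has eigenvalues }a_ie^{a_i\alpha_i},\qquad P_2^{-1}\text{ has eigenvalues }b_je^{-b_j\beta_j}.
\end{equation}
So $P_1$ or $P_2$ has a positive eigenvalue. Also, $P_s^{-1}$ and $-P_s$ have no common eigenvalue, so the operators $\cA_1,\cA_2$ of Lemma~\ref{lem:inertia} are invertible. Let $Z$ be the symmetric matrix given by that lemma.

\emph{Step 4: second-order expansion.}
The matrices $S_t=\left[\begin{smallmatrix}I&tZ\\0&I\end{smallmatrix}\right]$ are symplectic. Since $FS_tF=S_{-t}$ and $FH_sF=H_s$, the function $\Psi(S_t)$ is even in $t$. Thus $\Psi(S_t)=\Psi(I)+t^2w+O(t^4)$ for some $w\in\R^{2k}$. For $P=P_s$,
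\[
S_t^T\big(P^{-1}\oplus(-P)\big)S_t=\begin{bmatrix}P^{-1}&tP^{-1}Z\\ tZP^{-1}&t^2ZP^{-1}Z-P\end{bmatrix}.
\]
Let $p_i$ be the eigenvalues of $P$, and let $z_{ij}$ be the entries of $Z$ in an orthonormal eigenbasis of $P$. By second-order perturbation theory, the eigenvalue starting at $1/p_i$ equals
\[
\frac1{p_i}+t^2\sum_j\frac{z_{ij}^2/p_i^2}{1/p_i+p_j}+O(t^4)=\frac1{p_i}\Big(1+t^2\sum_j\frac{z_{ij}^2}{1+p_ip_j}\Big)+O(t^4).
\]
The sum of the logarithms of the absolute values of these $k$ eigenvalues therefore changes by $t^2\langle Z,\cA_s^{-1}Z\rangle+O(t^4)$. By \eqref{eq:blocks}, this sum is $a^T\ell(S_t^TH_1S_t)$ for $s=1$, and $-b^T\ell(S_t^TH_2S_t)$ for $s=2$. Hence
\[
c^Tw=\langle Z,(\cA_1^{-1}-\cA_2^{-1})Z\rangle>0.
\]

\emph{Step 5: conclusion.}
Choose a linear map $E:\R^{2k-1}\to\mathcal E$ such that $\Lambda\circ E$ is a bijection onto $c^\perp$. The function
\[
g(\varepsilon,u,\tau)=\varepsilon^{-2}\big(\Psi(S_{\varepsilon\tau}e^{\varepsilon^2E(u)})-\Psi(I)\big)
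\]
extends smoothly to $\varepsilon=0$, with $g(0,u,\tau)=\Lambda(E(u))+\tau^2w$. The equation $g(0,u,\tau)=v$ has a solution with $\tau=(c^Tv/c^Tw)^{1/2}>0$. The Jacobian with respect to $(u,\tau)$ is invertible there, since $w\notin c^\perp$. By the implicit function theorem, $g(\varepsilon,u,\tau)=v$ is solvable for all small $\varepsilon$. Thus $\Psi(I)+\varepsilon^2v$ lies in the range of $\Psi$.
\end{proof}

\begin{proposition}[The range of $\Psi$ is closed upwards]\label{prop:up}
Let $(H_1,H_2)$ be a positive pair, and let $\alpha,\beta\in\R^k$ be nonincreasing. If $(\alpha,\beta)\ge\Psi(S_0)$ for some symplectic $S_0$, then $(\alpha,\beta)$ lies in the range of $\Psi$.
\end{proposition}

\begin{proof}
By \eqref{eq:normal},
\[
\tr\big(S^T(H_1+H_2)S\big)=2\sum_{j=1}^{2k}\sinh\Psi_j(S).
\]
Since $H_1+H_2\succ0$, a bound on $\Psi(S)$ gives a bound on $S$. As $\Psi$ is continuous, its range is closed.

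Call $S$ regular if each of $S^TH_1S$ and $S^TH_2S$ has distinct eigenvalues. The discriminant of the characteristic polynomial of $S^TH_sS$ is real analytic on the connected symplectic group. It is not identically zero: take $S=[X\ \ JX](D\oplus D^{-1})$, with $X$ as in \eqref{eq:normal} for $H_s$ and a suitable positive diagonal $D$. Hence the regular $S$ are dense.

Consequently, arbitrarily close to $(\alpha,\beta)$ there is a point $\eta$, with both halves strictly decreasing, such that $v:=\eta-\Psi(S_1)$ is admissible for some regular $S_1$ near $S_0$. It suffices to show that $\eta$ lies in the range. All points $\Psi(S_1)+tv$, $t\in[0,1]$, have strictly decreasing halves. Let $t_*$ be the largest $t\in[0,1]$ for which this point lies in the range, say with value $\Psi(S_*)$. Then $S_*$ is regular. If $t_*<1$, Lemma~\ref{lem:local} applied to $(S_*^TH_1S_*,S_*^TH_2S_*)$ contradicts the choice of $t_*$. So $t_*=1$.
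\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:orth}}\label{subsec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $M$ is diagonal and unitary. Necessity is Proposition~\ref{prop:nec}. For sufficiency, define $\alpha,\beta,\gamma$ by \eqref{eq:abc}, let $\Gamma=\diag(\gamma)\succ0$, and consider the positive pair
\[
H_1=I\oplus(-I),\qquad H_2=(-e^{-\Gamma})\oplus e^{\Gamma}.
\]
Up to a permutation, $H_1+H_2+2J$ is a direct sum of $2\times2$ blocks. By \eqref{eq:2by2}, the largest phase of block $l$ has tangent
\[
\frac2{\sqrt{(1-e^{-\gamma_l})(e^{\gamma_l}-1)}}=\frac1{\sinh(\gamma_l/2)}=\tan\theta_{k+1-l}.
\]
Thus $H_1+H_2+2J$ has the phases $\pm\theta_1,\ldots,\pm\theta_k$.

By Theorem~\ref{thm:horn}(a), there are Hermitian $A,B,C$ with eigenvalues $\alpha,\beta,\gamma$ and $C\preceq A+B$. The eigenvalues $\alpha'$ of $C-B$ satisfy $\alpha'\le\alpha$. Theorem~\ref{thm:horn}(b) gives real $G_1,G_2$ such that $G_1,G_2,G_1G_2$ have singular values $e^{\alpha'/2},e^{\beta/2},e^{\gamma/2}$. After multiplying $G_1$ on the left and $G_2$ on the right by orthogonal matrices, we have $G_1G_2=e^{\Gamma/2}$. The matrix $S_0=G_1\oplus G_1^{-T}$ is symplectic, and
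\begin{equation}\label{eq:start}
S_0^TH_1S_0=G_1^TG_1\oplus\big(-(G_1^TG_1)^{-1}\big),\qquad S_0^TH_2S_0=\big(-(G_2G_2^T)^{-1}\big)\oplus G_2G_2^T.
\end{equation}
Hence $\Psi(S_0)=(\alpha',\beta)$. By Proposition~\ref{prop:up}, $\Psi(S)=(\alpha,\beta)$ for some symplectic $S$.

Apply Lemma~\ref{lem:build} to $(S^TH_1S,S^TH_2S)$. The resulting $M_0$ is $\diag(e^{\ii\mu_1},\ldots,e^{\ii\mu_{2k}})$ up to a permutation. The matrix $\Delta_0$ is strictly accretive with phases $\pm\theta_1,\ldots,\pm\theta_k$, and $\dim\ker(I+M_0\Delta_0)\ge k$. On the other $n-2k$ coordinates, add plane rotations through $\theta_{k+1},\ldots,\theta_m$, and the block $[1]$ if $n$ is odd. This gives a perturbation which shows that $\theta\in\Phi_k(M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orth}]
Take $A,B,C$ as above, and replace $C$ by $A+B$. This can only increase $\gamma$, and hence can only decrease $\theta_1,\ldots,\theta_k$. In the preceding proof we now have $\alpha'=\alpha$, so we can take $S=S_0$. The positive spectral subspaces of the two matrices in \eqref{eq:start} are orthogonal, so Lemma~\ref{lem:build} gives an orthogonal $\Delta_0$. Complete it by $I_{n-2k}$.
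\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined, for every complex symmetric sectorial $M$, the phases of the real strictly accretive perturbations that lower the rank of $I+M\Delta$ by at least $k$. When the phases of $M$ lie in $(-\pi/2,\pi)$, the two-phase formula of \cite{KMQR} is the first of a family of Horn inequalities. A nested pairing of the $2k$ largest phases is then optimal for every symmetric gauge function, although pairings alone do not produce all possible phase vectors.

The symmetry of $M$ is essential: without it, the phases of $M$ do not determine the answer even for $k=1$ \cite[Prop.~2.4]{KMQR}. Our results also concern only the geometric multiplicity of $-1$ as an eigenvalue of $M\Delta$. A natural next question is which vectors of eigenvalue angles $M\Delta$ can have when the phases of a complex symmetric $M$ and of a real $\Delta$ are given.

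\begin{thebibliography}{99}

\bibitem{AMW}
A.~Alekseev, E.~Meinrenken, and C.~Woodward.
Linearization of Poisson actions and singular values of matrix products.
{\em Annales de l'Institut Fourier}, 51:1691--1717, 2001.

\bibitem{BRQ}
B.~Bernhardsson, A.~Rantzer, and L.~Qiu.
Real perturbation values and real quadratic forms in a complex vector space.
{\em Linear Algebra and its Applications}, 270:131--154, 1998.

\bibitem{Bhatia}
R.~Bhatia.
{\em Matrix Analysis}.
Springer, New York, 1997.

\bibitem{CJ}
A.~Chenciner and H.~Jim\'enez-P\'erez.
Angular momentum and Horn's problem.
{\em Moscow Mathematical Journal}, 13:621--630, 2013.

\bibitem{FFLP}
S.~Fomin, W.~Fulton, C.-K.~Li, and Y.-T.~Poon.
Eigenvalues, singular values, and Littlewood--Richardson coefficients.
{\em American Journal of Mathematics}, 127:101--127, 2005.

\bibitem{Friedland}
S.~Friedland.
Finite and infinite dimensional generalizations of Klyachko's theorem.
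{\em Linear Algebra and its Applications}, 319:3--22, 2000.

\bibitem{Fulton}
W.~Fulton.
Eigenvalues of majorized Hermitian matrices and Littlewood--Richardson coefficients.
{\em Linear Algebra and its Applications}, 319:23--36, 2000.

\bibitem{KMQR}
S.~Z.~Khong, X.~Mao, L.~Qiu, and A.~Ringh.
On the real angular stability radius for sectorial matrices.
{\em Preprint: arXiv:2608.30843}, 2026.

\bibitem{QBRDYD}
L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J.~Davison, P.~M.~Young, and J.~C.~Doyle.
A formula for computation of the real stability radius.
{\em Automatica}, 31:879--890, 1995.

\bibitem{WCKQ}
D.~Wang, W.~Chen, S.~Z.~Khong, and L.~Qiu.
On the phases of a complex matrix.
{\em Linear Algebra and its Applications}, 593:152--179, 2020.

\bibitem{YCQ}
X.~Yang, W.~Chen, and L.~Qiu.
The small phase condition is necessary for symmetric systems.
{\em Preprint: arXiv:2507.06617}, 2025.

\end{thebibliography}

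\appendix

\section{Proof of Theorem~\ref{thm:cross}}\label{app:cross}

We may assume that $M=\diag(e^{\ii\mu_1},\ldots,e^{\ii\mu_n})$, and we put $N=-M^{-1}$. Call a pair of coordinates \emph{free} if one of its two phases equals $\pi$, or if they lie on opposite sides of $\pi$.

\begin{lemma}\label{lem:free}
Let $M_0$ be the $2\times2$ block of $M$ on a free pair, and let $\vartheta\in[0,\pi/2)$. Then there is a real strictly accretive $\Delta_0$ with $\phi_1(\Delta_0)=\vartheta$ and $\det(I+M_0\Delta_0)=0$.
\end{lemma}

\begin{proof}
If one phase equals $\pi$, list it first and take $\Delta_0=\left[\begin{smallmatrix}1&2\sin\vartheta\\0&1\end{smallmatrix}\right]$. Then $\phi_1(\Delta_0)=\vartheta$ by \eqref{eq:2by2}, and the first column of $I+M_0\Delta_0$ vanishes.

Otherwise, let the phases be $\mu<\pi<\tilde\mu$, and put $t_1=\tan\frac{\pi-\mu}2$ and $t_2=\tan\frac{\tilde\mu-\pi}2$. Then $0<t_1t_2<1$, since $\tilde\mu-\mu<\pi$. We have $-M_0^{-1}=(I+D)(I-D)^{-1}$ with $D=\ii\diag(t_1,-t_2)$. For $f\in[\sqrt{t_1t_2},1)$, let
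\[
g=t_1t_2/f,\qquad C=\begin{bmatrix}0&f\\g&0\end{bmatrix},\qquad\Delta_0=(I+C)(I-C)^{-1}.
\]
Since $\det(D-C)=0$, there is a $y\ne0$ with $Cy=Dy$, and then $(I-C)y$ lies in the kernel of $I+M_0\Delta_0$. The matrix $\Delta_0$ is congruent to $I-C^TC+C-C^T$, which is strictly accretive. By \eqref{eq:2by2},
\[
\tan\phi_1(\Delta_0)=\frac{f-g}{\sqrt{(1-f^2)(1-g^2)}},
\]
and this takes every value in $[0,\infty)$ as $f$ varies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
\emph{Necessity.} Let $\Delta$ realize $\theta\in\Phi_k(M)$, and let $\cV\subseteq\ker(\Delta-N)$ have dimension $k$. We have $\cV\cap\overline\cV\subseteq\ker(\Ima N)$, and the latter space has dimension $n_0$. This gives (a).

Since $N$ is symmetric,
\[
\rank(\Delta-\Delta^T)\le2\rank(\Delta-N)\le2(n-k).
\]
The left-hand side is the number of nonzero phases of $\Delta$, which gives (b).

Suppose that $k'\ge1$. The vectors in $\cV$ whose first $q+n_0$ entries vanish form a space of dimension at least $k'$. Hence the trailing $p\times p$ blocks satisfy $\dim\ker(\Delta_{22}-N_{22})\ge k'$. The phases of $M_{22}$ lie in $(0,\pi)$, and $p\ge2k'$ by (a). So Theorem~\ref{thm:main} applies to $M_{22}$, and (c) follows because $\phi_j(\Delta_{22})\le\theta_j$.

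\emph{Sufficiency.} We construct $\Delta$ as a direct sum. If $2k>n$, choose $2k-n$ coordinates with phase $\pi$, which is possible by (a), and put the block $[1]$ on each. This lowers the rank by $2k-n$. On the other $2(n-k)$ coordinates, it remains to lower the rank by $n-k$ with phases $\pm\theta_1,\ldots,\pm\theta_{n-k}$, and the values of $p$, $q$, and $k'$ are unchanged. In view of (b), we may therefore assume that $2k\le n$.

Suppose that $k'\ge0$. If $k'\ge1$, use (c) and Theorem~\ref{thm:main} on the coordinates $q+n_0+1,\ldots,q+n_0+2k'$ to lower the rank by $k'$ with phases $\pm\theta_1,\ldots,\pm\theta_{k'}$. Since $2k\le n$, there remain $p-2k'\ge q+n_0$ coordinates with phase below $\pi$. So we can form $q+n_0=k-k'$ disjoint free pairs from unused coordinates, and we apply Lemma~\ref{lem:free} to them with $\theta_{k'+1},\ldots,\theta_k$.

Suppose instead that $k'<0$. Since $q\le p$, we can form $\min\{k,q\}$ pairs with phases on opposite sides of $\pi$. If $k>q$, choose also $k-q<n_0$ coordinates with phase $\pi$, and pair each with a further unused coordinate. This gives $k$ disjoint free pairs, to which we apply Lemma~\ref{lem:free} with $\theta_1,\ldots,\theta_k$.

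In both cases, complete $\Delta$ by plane rotations through $\theta_{k+1},\ldots,\theta_m$, and by $[1]$ if $n$ is odd.
\end{proof}

\end{document}
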